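\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ConvD}{\overset{d}{\rightarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Mod-Gaussian universality of homogeneous polynomial forms\\ and renormalized Hermite limits at the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial sums of a discrete chaos process of order $k\ge 2$ with a generalized Hermite kernel have a non-Gaussian limit when the memory exponent $H$ exceeds $1/2$. At the boundary $H=1/2$, \citet{BT16} found a Brownian limit instead. We show that the non-central limit theorem survives at the boundary once a Gaussian factor is divided out. If the noise has moments of all orders, then the characteristic function of $N^{-H}$ times the $N$-th partial sum, divided by that of the normal law with the same variance, converges locally uniformly on the real line. The limit is a renormalized characteristic function of a generalized Hermite process. It is not Gaussian and it does not depend on the noise. For kernels bounded by products of powers with exponents below $H-1$, the same holds on the short memory side: for $H>3/8$ if the noise is Gaussian, and for $H\ge 1/2-1/(80k)$ if it has an exponential moment. The main tool is a contraction criterion for the mod-Gaussian convergence of homogeneous polynomial forms.
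\end{abstract}

\noindent\textbf{2020 AMS Classification:} 60F05, 60G18, 60H07

\section{Introduction}

\citet{BT14,BT16} studied the partial sums
\begin{equation}\label{eq:intro}
S_N=\frac1{N^{H}}\sum_{n=1}^N X(n),\qquad
X(n)=\sum_{i_1,\ldots,i_k<n}a(n-i_1,\ldots,n-i_k)\,\epsilon_{i_1}\cdots\epsilon_{i_k},
\end{equation}
where $k\ge2$, the $\epsilon_i$ are i.i.d.\ and standardized, and $a(\cdot)$ vanishes on the diagonals and is asymptotically homogeneous of degree $H-1-k/2$. When $H>1/2$, $S_N$ converges to a $k$-tuple Wiener--It\^o integral, the value at time $1$ of a \emph{generalized Hermite process}. This is a form of the non-central limit theorem of \citet{DM} and \citet{Taqqu}. When $H<1/2$, the usual central limit theorem holds. For $H=1/2$, the universality theorem of \citet{NPR} was used in \cite{BT16} to show that $S_N/\sqrt{\ln N}$ is asymptotically normal, under a non-degeneracy condition.

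This leaves open what becomes of the Hermite limit at the boundary. Its variance is in general infinite there, and dividing by $\sqrt{\ln N}$ erases everything that is of order one. We therefore keep the normalization $N^H$ and remove the diverging variance in a different way. For a real random variable $F$ with finite variance, set
\[
\Phi_F(\theta)=e^{\theta^2\Var(F)/2}\,\E e^{\ii\theta F},\qquad\theta\in\mathbb R .
\]
Locally uniform convergence of $\Phi_{F_n}$ is \emph{mod-Gaussian convergence} in the sense of \citet{JKN}.

We prove that $\Phi_{S_N}$ converges at $H=1/2$, for all the kernels of \cite{BT16} and every noise with finite moments of all orders (Theorem \ref{Thm:boundary}). The limit is given by a formula which, for $H>1/2$, describes the generalized Hermite process. It is non-Gaussian and free of the law of the noise. The convergence persists for a range of $H<1/2$, under a condition on the singularities of the kernel and stronger conditions on the noise (Theorem \ref{Thm:short}). In this sense, the transition from non-central to central limits at $H=1/2$ is due to the variance alone.

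Earlier refinements of the boundary case measure the distance to the normal law. For Hermite polynomials of Gaussian sequences, the central limit theorem is due to \citet{BM}. \citet{BN} bounded its rate by $(\ln N)^{-1/2}$ for fractional Gaussian noise, and \citet{NV} found the exact rate $(\ln N)^{-3/2}$ when $k=2$. For nearly Gaussian elements of Wiener chaos there are also cumulant bounds and moderate deviations \cite{ST}, and Edgeworth expansions \cite{Mansanarez}. Our problem has two further difficulties. First, mod-Gaussian convergence is usually derived from explicit formulas or convergent cumulant series (see \citet{FMN}). For $k\ge3$ and Gaussian noise there is no such formula, and the cumulant series diverges. Second, $\E e^{\ii\theta S_N}$ is typically of size $N^{-c\theta^2}$ when $H=1/2$, and of size $\exp(-c\theta^2N^{1-2H})$ when $H<1/2$. It has to be found up to a factor $1+o(1)$, whereas the invariance principles of \cite{Rotar,MOO,NPR} have an additive error of about $N^{-H}$.

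Section \ref{Sec:univ} contains the general universality theorem (Theorem \ref{Thm:univ}) and the estimate on Wiener chaos on which it rests (Proposition \ref{Pro:decay}). The limit theorems for (\ref{eq:intro}) are stated in Sections \ref{Sec:setting} and \ref{Sec:statements}, and proved in Sections \ref{Sec:proof1} and \ref{Sec:proof2}.

\section{Mod-Gaussian universality of homogeneous polynomial forms}\label{Sec:univ}

Fix $k\ge2$. A \emph{noise} is a sequence $\mathbf X=(X_i)_{i\in\mathbb Z}$ of independent random variables with mean $0$ and variance $1$, and $\mathbf Z$ denotes the standard normal noise. A \emph{kernel} is a real symmetric function $f\in\ell^2(\mathbb Z^k)$. Its norm is $\|f\|$, and $I_k(f)$ is its multiple Wiener--It\^o integral with respect to $\mathbf Z$. If $f$ vanishes on the diagonals, we write
\[
Q_k(f,\mathbf X)=\sum_{i_1,\ldots,i_k}f(i_1,\ldots,i_k)X_{i_1}\cdots X_{i_k}.
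\]
This form has variance $k!\|f\|^2$, and $Q_k(f,\mathbf Z)=I_k(f)$.

The contraction of order $r$ is $(f\star_r h)(\mathbf i,\mathbf i')=\sum_{\mathbf j\in\mathbb Z^r}f(\mathbf j,\mathbf i)h(\mathbf j,\mathbf i')$. Let $\rho(f)$ be the maximum over $1\le r\le k-1$ of the operator norm of $f$, viewed as a matrix indexed by $\mathbb Z^r\times\mathbb Z^{k-r}$. Then
\begin{equation}\label{eq:rho}
\|f\star_rh\|\le\rho(f)\|h\|\quad(1\le r\le k-1),\qquad \rho(f)^2\le\max_{1\le r\le k-1}\|f\star_rf\|.
\end{equation}
Finally, $\tau(f)=\sup_i\|f(i,\cdot)\|$ measures the influence of a single variable.

\begin{Thm}\label{Thm:univ}
Let $0<18k\mu<\eta$, and let $f_n$ be kernels vanishing on the diagonals. Suppose that there are a constant $A$, integers $J_n\to\infty$ and kernels $f_{n,0},\ldots,f_{n,J_n}=f_n$ such that, for all $n$ and $j$,
\begin{equation}\label{eq:criterion}
\|f_{n,j}\|^2\le A2^{\mu j},\qquad \rho(f_{n,j}-f_{n,j-1})\le A2^{-\eta j}\ \ (j\ge1),\qquad \tau(f_n)\le A2^{-\eta J_n}.
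\end{equation}
Suppose also that $I_k(f_{n,j})\ConvD Y_j$ as $n\to\infty$, for each $j$. Then $\Phi=\lim_{j\to\infty}\Phi_{Y_j}$ exists, and
\[
\Phi_{Q_k(f_n,\mathbf X)}\longrightarrow\Phi\qquad\text{locally uniformly on }\mathbb R
\]
for every noise $\mathbf X$ for which one of the following holds:
\begin{enumerate}
\item[(E)] $\sup_i\E e^{c|X_i|}<\infty$ for some $c>0$;
\item[(M)] $\sup_i\E|X_i|^p<\infty$ for every $p$, and $\|f_n\|^2=O(J_n)$.
\end{enumerate}
\end{Thm}

\begin{Rem}
By (\ref{eq:rho}), the middle condition in (\ref{eq:criterion}) can be checked on contractions. The criterion for asymptotic normality in Theorem 2.6 of \cite{BT16} asks that the variance be bounded and that the contractions of $f_n$ vanish. Here the variance may diverge, and only the contractions of the late increments need to be small.
\end{Rem}

\begin{Rem}
If $k=2$ and $f$ has eigenvalues $\lambda_m$, then
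\[
\Phi_{I_2(f)}(\theta)=\prod_m(1-2\ii\theta\lambda_m)^{-1/2}e^{-\ii\theta\lambda_m+\theta^2\lambda_m^2}.
\]
This power of a regularized Fredholm determinant makes sense as soon as $\sum|\lambda_m|^3<\infty$. So the case of quadratic forms in Gaussian variables is classical. The function $\Phi$ of Theorem \ref{Thm:univ} plays the same role in higher orders.
\end{Rem}

We begin with Gaussian noise, and use standard facts from \citet{NP} and \citet{Janson}. Let $\mathcal H_d$ be the complexified $d$-th Wiener chaos, $\mathcal P_d=\mathcal H_0\oplus\cdots\oplus\mathcal H_d$, and $\langle F,G\rangle=\E F\overline G$. Hypercontractivity states that
\begin{equation}\label{eq:hyper}
\|P\|_p\le2(p-1)^{d/2}\|P\|_2,\qquad P\in\mathcal P_d,\ p\ge2.
\end{equation}
For $W=I_k(w)$, put $\Gamma(W,G)=k^{-1}\sum_i\partial_iW\,\partial_iG$, where $\partial_i=\partial/\partial Z_i$. Then $\E\Gamma(W,G)=\E WG$. For $P=I_d(h)$, the product formula gives
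\begin{equation}\label{eq:product}
WP=\sum_{r=0}^kM_rP,\qquad\Gamma(W,P)=\sum_{r=1}^k\frac rkM_rP,\qquad
M_rP=r!\binom kr\binom drI_{d+k-2r}(w\star_rh),
\end{equation}
with $M_rP=0$ if $r>d$. Since multiplication by $W$ is symmetric, $M_0$ and $M_k$ are adjoint to each other. From (\ref{eq:rho}) and $\|P\|_2^2=d!\|h\|^2$ we get
\begin{equation}\label{eq:Mr}
\|M_rP\|_2\le C_k\,\rho(w)(d+1)^{k/2}\|P\|_2,\qquad P\in\mathcal H_d,\ 1\le r\le k-1.
\end{equation}

\begin{Def}\label{Def:adm}
Let $A\ge1$ and $\delta>0$. Let $F_0\in\mathcal P_k$ be real, let $F_j=F_{j-1}+W_j$ with $W_j=I_k(w_j)$ for $1\le j\le J$, and put $t_j=\max(1,\E F_0^2,\ldots,\E F_j^2)$. The sequence $(F_j)$ is \emph{$(A,\delta)$-admissible} if $t_j\le A^{j+1}$ for all $j$, and
\begin{equation}\label{eq:adm}
\rho(w_j)\,p^{k/2}+\big\|\Gamma(W_j,G)-\E W_jG\big\|_p\le A2^{-\delta j}\bigg(\frac{p^2}{t_j}+\frac{p^k}{t_j^{k-1}}\bigg)
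\end{equation}
for all $j\ge1$, $G\in\{F_{j-1},F_j\}$ and $p\ge2$.
\end{Def}

If $(F_j)$ is admissible, then so is $(\theta F_j)$, with the same $\delta$ and with a constant $A$ that is uniform for bounded $\theta$. To verify (\ref{eq:adm}) we shall use
\begin{equation}\label{eq:monomial}
p^m\le\max(t,t^{m-1})\bigg(\frac{p^2}{t_j}+\frac{p^k}{t_j^{k-1}}\bigg),\qquad 0\le m\le k,\ t\ge t_j,\ p\ge1.
\end{equation}
This is clear for $m\le2$, and for $m\ge2$ it follows from $(p/t)^m\le(p/t)^2+(p/t)^k$.

\begin{Pro}\label{Pro:decay}
Let $(F_j)$ be $(A,\delta)$-admissible, and let $F=F_{j-1}+sW_j$ with $1\le j\le J$ and $0\le s\le1$. Then, with $C$ depending only on $k$, $A$ and $\delta$,
\[
\big|\E\,Pe^{\ii F}\big|\le C\,t_j^{d/(2k)}\,e^{-\Var(F)/2}\,\|P\|_2\qquad\text{for all }d\ge0\text{ and }P\in\mathcal P_d.
\]
\end{Pro}

Adding one scale at a time while subtracting a divergent second-order term is an idea from constructive field theory \cite{GJ}. Differentiating a characteristic function by means of $\Gamma$ goes back to \citet{NO}. That derivative involves $\E Pe^{\ii F}$ for a non-constant $P$, so the equation does not close. We follow instead the noise stability of $e^{\ii F}$, in the terminology of \cite{MOO}. It is positive, it controls all such expectations at once, and it satisfies a closed differential inequality.

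\begin{proof}
Fix $j$ and write $W=W_j$, $t=t_j$, $\varepsilon=2^{-\delta j}$ and $v=\Var F\le t$. Let $\Psi=e^{\ii F}$ have chaos components $\Psi_d$, and let $T_\lambda$ act on $\mathcal H_d$ as multiplication by $\lambda^d$. For $0<\lambda\le1$ define
\[
\psi(\lambda)=\langle\Psi,T_\lambda\Psi\rangle=\sum_d\lambda^d\|\Psi_d\|_2^2,\qquad
c(\lambda)=\operatorname{Cov}(F,T_\lambda F),\qquad
u(\lambda)=\ln\psi(\lambda)+v-c(\lambda).
\]
These functions are continuous in $(s,\lambda)$ and differentiable in $s$, and $0<\psi\le1$. The components of $F$ of order less than $k$ are those of $F_0$. Hence
\begin{equation}\label{eq:trivial}
0\le c(\lambda)\le A\lambda+\lambda^kt,\qquad u(\lambda)\le t.
\end{equation}

\emph{Step 1: a differential inequality.} We claim that, for $\lambda<1$,
\begin{equation}\label{eq:diffineq}
|\partial_su(\lambda)|\le\frac{C\,\mathcal E}{\psi(\lambda)},\qquad
\mathcal E:=\varepsilon\lambda^{-k}\sum_d q_d\,\lambda^d\|\Psi_d\|_2^2,\qquad
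q_d:=\frac{(d+1)^2}{t}+\frac{(d+1)^k}{t^{k-1}},
\end{equation}
where $C$ depends only on $k$ and $A$.

The polynomial $R=\Gamma(W,F)-\E WF\in\mathcal P_{2k}$ is a convex combination of the two polynomials in (\ref{eq:adm}). By H\"older's inequality and (\ref{eq:hyper}),
\[
\|R\Psi_d\|_2\le\|R\|_{2d+4}\,\|\Psi_d\|_{2+2/(d+1)}\le C\varepsilon q_d\|\Psi_d\|_2 .
\]
By (\ref{eq:Mr}) and (\ref{eq:adm}), the same bound holds for $M_r\Psi_d$, $1\le r\le k-1$. Let $M$ be one of these $M_r$, or multiplication by $R$. It changes the order of a chaos by at most $2k$. If $|d-d'|\le2k$, then $\lambda^{d'}\le\lambda^{-k}\lambda^{(d+d')/2}$ and $q_d\le Cq_{d'}$. Therefore
\begin{equation}\label{eq:error}
|\langle M\Psi,T_\lambda\Psi\rangle|\le C\varepsilon\sum_{|d-d'|\le2k}\lambda^{d'}q_d\|\Psi_d\|_2\|\Psi_{d'}\|_2\le C\mathcal E .
\end{equation}

The chaos expansion of $\Psi$ converges in the Sobolev space $\mathbb D^{1,2}$. So the first two identities in (\ref{eq:product}) hold for $\Psi$ after projection on each chaos, and they can be paired with $T_\lambda\Psi$ because $\lambda<1$. The chain rule gives $\Gamma(W,\Psi)=\ii(\E WF+R)\Psi$. Together with (\ref{eq:product}) and (\ref{eq:error}), this yields
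\[
y:=\langle M_k\Psi,T_\lambda\Psi\rangle=\ii\,(\E WF)\,\psi(\lambda)+O(\mathcal E).
\]
Moreover,
\[
\langle M_0\Psi,T_\lambda\Psi\rangle=\sum_d\lambda^{d+k}\langle\Psi_d,M_k\Psi_{d+k}\rangle=\lambda^k\overline y .
\]
Using (\ref{eq:product}) and (\ref{eq:error}) again, we obtain
\[
\partial_s\psi(\lambda)=-2\operatorname{Im}\langle W\Psi,T_\lambda\Psi\rangle
=-2(1-\lambda^k)(\E WF)\,\psi(\lambda)+O(\mathcal E).
\]
Since $\partial_s(v-c(\lambda))=2(1-\lambda^k)\E WF$, the main terms cancel in $\partial_su$. This proves (\ref{eq:diffineq}).

\emph{Step 2: a barrier.} We show that, for every $j$, $s$ and $\lambda$,
\begin{equation}\label{eq:barrier}
u(\lambda)\le A_0+\beta_j(1+\lambda^kt_j),\qquad\text{where }2^k\le\beta_j\le2^k+1.
\end{equation}
Here $A_0=A^{j_0+1}$, $\beta_j=2^k$ for $j\le j_0$, and $\beta_j=\beta_{j-1}+C_2\,2^{-\delta j/(2k)}$ for $j>j_0$. The constant $C_2=2C_1+2^k+2+A$ involves a constant $C_1=C_1(k,A)$ specified below. We choose $j_0\ge1$ so large that all $\beta_j\le2^k+1$.

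For $j\le j_0$, (\ref{eq:barrier}) follows from (\ref{eq:trivial}). Let $j>j_0$ and assume (\ref{eq:barrier}) for $j-1$. Define $\lambda_*$ by $\lambda_*^kt=\sqrt\varepsilon$, and set
\[
\overline u(\lambda)=A_0+\big(\beta_{j-1}+(1+s)C_1\sqrt\varepsilon\big)(1+\lambda^kt).
\]
The coefficient of $1+\lambda^kt$ is at most $\beta_j$. At $s=0$ we have $u<\overline u$. Suppose that $u=\overline u$ at some point $(s,\lambda)\in[0,1]\times[\lambda_*,1]$, and take such a point with minimal $s$. With $x=\lambda^kt\in[\sqrt\varepsilon,t]$, we have there
\begin{equation}\label{eq:touch}
\partial_su(\lambda)\ge\partial_s\overline u(\lambda)=C_1\sqrt\varepsilon\,(1+x).
\end{equation}
Necessarily $\lambda<1/2$, because $u\le t<\overline u$ on $[1/2,1]$. By minimality of $s$, $u(2\lambda)\le\overline u(2\lambda)$. Hence
\[
\ln\frac{\psi(2\lambda)}{\psi(\lambda)}\le\overline u(2\lambda)-\overline u(\lambda)+c(2\lambda)\le C(1+x),
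\]
with $C$ depending only on $k$ and $A$. By Markov's inequality, the probability weights $\lambda^d\|\Psi_d\|_2^2/\psi(\lambda)$ give mass at most $e^{C(1+x)}2^{-n}$ to $\{d\ge n\}$. So the mean of $(d+1)^m$ under these weights is at most $C(1+x)^m$ for $m=2$ and $m=k$. Since $1+x\le2t$ and $x\ge\sqrt\varepsilon$, (\ref{eq:diffineq}) gives
\[
|\partial_su(\lambda)|\le C\varepsilon\,\frac tx\cdot\frac{(1+x)^2}{t}\le C_0\sqrt\varepsilon\,(1+x),\qquad C_0=C_0(k,A).
\]
With $C_1=C_0+1$ this contradicts (\ref{eq:touch}). Thus $u<\overline u$ for $\lambda\ge\lambda_*$. For $\lambda<\lambda_*$, we use the monotonicity of $\psi$, (\ref{eq:trivial}) and $\lambda_*\le\varepsilon^{1/(2k)}$ to get
\[
u(\lambda)\le\overline u(\lambda_*)+c(\lambda_*)\le A_0+\beta_{j-1}+C_2\,\varepsilon^{1/(2k)}=A_0+\beta_j .
\]
This completes the induction.

\emph{Step 3: conclusion.} Take $\lambda=t^{-1/k}$. By (\ref{eq:barrier}) and (\ref{eq:trivial}), $\psi(\lambda)\le Ce^{-v}$. Hence
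\[
\sum_{d'\le d}\|\Psi_{d'}\|_2^2\le\lambda^{-d}\psi(\lambda)\le Ct^{d/k}e^{-v},
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We write $\kappa_4$ for the fourth cumulant.

\begin{Lem}\label{Lem:conv}
Let $J_n\to\infty$, and let the sequences $F_{n,j}=I_k(f_{n,j})$, $0\le j\le J_n$, be $(A,\delta)$-admissible with $A$ and $\delta$ independent of $n$. Suppose that $F_{n,j}\ConvD Y_j$ for each $j$. Then $\Phi_{Y_j}$, as $j\to\infty$, and $\Phi_{F_{n,J_n}}$, as $n\to\infty$, converge locally uniformly to the same function $\Phi$. The limit $\kappa=\lim_j\kappa_4(Y_j)$ exists and is finite, and
\begin{equation}\label{eq:kappa}
\operatorname{Re}\Phi(\theta)=1+\kappa\,\theta^4/24+o(\theta^4)\qquad\text{as }\theta\to0.
\end{equation}
\end{Lem}

\begin{proof}
Let $\theta$ range over a bounded set, and keep the notation of the preceding proof. Since $\E We^{\ii\theta F}=\ii\theta\,\E\,\Gamma(W,F)e^{\ii\theta F}$,
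\[
\partial_s\Phi_F(\theta)=-\theta^2e^{\theta^2v/2}\,\E\,Re^{\ii\theta F}.
\]
By (\ref{eq:adm}), $\|R\|_2\le C\varepsilon/t$. Proposition \ref{Pro:decay}, applied to $(\theta F_{n,j})$ with $d=2k$, gives
\[
|\partial_s\Phi_F(\theta)|\le C\theta^2\max(1,\theta^2t)\,\varepsilon/t\le C\varepsilon .
\]
When $\theta^2t\ge1$, the middle expression equals $C\theta^4\varepsilon$. When $\theta^2t<1$, we use $\E R=0$ to get
\[
|\operatorname{Re}\partial_s\Phi_F(\theta)|\le2\theta^2\big|\E R(\cos\theta F-1)\big|\le\theta^4\|R\|_2\|F\|_4^2\le C\theta^4\varepsilon .
\]
Integrating in $s$ and summing over the steps, we find for $j\le j'\le J_n$ that
\begin{equation}\label{eq:cauchy}
|\Phi_{F_{n,j'}}(\theta)-\Phi_{F_{n,j}}(\theta)|\le C2^{-\delta j},\qquad
|\operatorname{Re}\Phi_{F_{n,j'}}(\theta)-\operatorname{Re}\Phi_{F_{n,j}}(\theta)|\le C\theta^42^{-\delta j}.
\end{equation}
For fixed $j$, all moments of $F_{n,j}$ converge by (\ref{eq:hyper}), so $\Phi_{F_{n,j}}\to\Phi_{Y_j}$ locally uniformly. Thus (\ref{eq:cauchy}) also holds for the $Y_j$. Its first part gives both convergence statements. Its second part, with $\operatorname{Re}\Phi_{Y_j}(\theta)=1+\kappa_4(Y_j)\theta^4/24+o(\theta^4)$, shows that $\kappa_4(Y_j)$ is a Cauchy sequence and gives (\ref{eq:kappa}).
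\end{proof}

To pass to a general noise, we carry Lindeberg's replacement, as used in \cite{Rotar,MOO}, to an order that exceeds the variance.

\begin{proof}[Proof of Theorem \ref{Thm:univ}]
All estimates are uniform for $\theta$ in a bounded set.

\emph{Step 1: Gaussian noise.} Let $U\in\mathcal P_k$ be real with $\|U\|_2\le1$, and let $F_j=U+\theta I_k(f_{n,j})$. Then $t_j\le t:=C2^{\mu j}$. For $G\in\mathcal P_k$ we have $\Gamma(W_j,G)-\E W_jG=\sum_{r=1}^{k-1}(r/k)M_rG\in\mathcal P_{2k-2}$. By (\ref{eq:Mr}) and (\ref{eq:hyper}), the left side of (\ref{eq:adm}) is at most $C2^{-\eta j}\sqrt t\,p^{k-1}$. By (\ref{eq:monomial}), $(F_j)$ is admissible with $\delta=\eta-k\mu$, uniformly in $n$ and $U$. Lemma \ref{Lem:conv} now proves the theorem for $\mathbf X=\mathbf Z$.

Choose $\mu<\mu'<\eta/(18k)$, and set $K=\lceil2^{\mu'J_n}\rceil$, $v=\theta^2k!\|f_n\|^2$ and $\tau=\tau(f_n)$. Then
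\begin{equation}\label{eq:K}
v=o(K),\qquad K^{6k}\tau^{1/3}\to0 .
\end{equation}
Let $n$ be large, and let $G\in\mathcal P_k$ be real with $\|G-\theta I_k(f_n)\|_2\le K^{-1/2}$. Then $\Var G\ge v-2$, and Proposition \ref{Pro:decay} with $U=G-\theta I_k(f_n)$ gives
\begin{equation}\label{eq:G}
|\E\,Pe^{\ii G}|\le CK^{d/(2k)}e^{-v/2}\|P\|_2,\qquad P\in\mathcal P_d .
\end{equation}

\emph{Step 2: truncation.} Let $\widetilde X_i$ be $X_i1_{\{|X_i|\le K/4\}}$, centered and standardized, and let $\Delta=\sup_i\|X_i1_{\{|X_i|>K/4\}}\|_2$. For large $n$ we have $\Delta\le1/2$, and then $|\widetilde X_i|\le K$ and $\|X_i-\widetilde X_i\|_2\le2\Delta$. In particular $\E X_i\widetilde X_i\ge1-2\Delta^2$, so by orthogonality of the monomials,
\[
\theta^2\,\E\big|Q_k(f_n,\mathbf X)-Q_k(f_n,\widetilde{\mathbf X})\big|^2\le4kv\Delta^2 .
\]
Under (E), $\Delta\le Ce^{-c'K}$ for some $c'>0$. Under (M), $\Delta=O(K^{-p})$ for every $p$, while $e^v\le K^C$. In both cases $e^{v/2}\sqrt v\,\Delta\to0$, so we may assume that $|X_i|\le K$.

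Next, restrict $f_n$ to a finite box, so large that $\theta Q_k(f_n,\cdot)$ changes by at most $e^{-K}$ in $L^2$. Call the resulting multilinear polynomial $F$. It remains to prove that
\begin{equation}\label{eq:goal}
e^{v/2}\big|\E e^{\ii F(\mathbf X)}-\E e^{\ii F(\mathbf Z)}\big|\to0 .
\end{equation}

\emph{Step 3: expansion.} Let $\chi$ be a smooth function on $\mathbb R$ with polynomially bounded derivatives, and put $\chi_s(y)=\E\chi(y+\sqrt{1-s}\,Z_i)$. Since $\E X_i=0$ and $\E X_i^2=1$, for $0<s<1$,
\[
\frac{d}{ds}\E\chi_s(\sqrt sX_i)=\frac12\E\bigg[X_i^2\int_0^1\big(\chi_s''(z\sqrt sX_i)-\chi_s''(0)\big)dz-\big(\chi_s''(\sqrt sX_i)-\chi_s''(0)\big)\bigg].
\]
Each difference is an integral of $\chi_s'''$ over a subinterval of $[-K,K]$ of length at most $K$. So there is a signed measure $m_i$ on $[-K,K]\times[0,1]$, not depending on $\chi$ and of total variation at most $K$, such that
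\[
D_i\chi:=\E\chi(X_i)-\E\chi(Z_i)=\int\E\chi'''(y+bZ_i)\,m_i(dy,db).
\]

Write the law of each $X_i$ as the normal law plus $D_i$, and expand the product over $i$. Group the terms having at least $K$ factors $D_i$ according to the $K$ smallest indices of these factors. This expresses the difference in (\ref{eq:goal}) as a sum, over the sets $S$ with $1\le|S|\le K$, of
\begin{equation}\label{eq:term}
\int\E\bigg[\Big(\prod_{i\in S}\partial_i^3\,e^{\ii F}\Big)(\mathbf V)\bigg]\prod_{i\in S}m_i(dy_i,db_i).
\end{equation}
Here $V_i=y_i+b_iZ_i$ for $i\in S$, $V_i=X_i$ if $|S|=K$ and $i>\max S$, and $V_i=Z_i$ otherwise.

For $S=\{i_1<\cdots<i_\ell\}$, the chain rule gives
\[
\prod_{i\in S}\partial_i^3\,e^{\ii F}=e^{\ii F}\sum_\pi\prod_{B\in\pi}(\ii\,\partial_BF),\qquad\partial_B=\prod_{(l,l')\in B}\partial_{i_l},
\]
where $\pi$ runs over the partitions of $\{1,\ldots,\ell\}\times\{1,2,3\}$. There are at most $(3\ell)^{3\ell}$ of them. As $F$ is multilinear of degree $k$, we need only keep those $\pi$ in which each $l$ occurs in three different blocks and each block has at most $k$ elements. The number $q$ of blocks then satisfies $3\ell/k\le q\le3\ell$.

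\emph{Step 4: estimates.} For a multilinear polynomial $P$ of degree at most $k$, let $|P|$ be the Euclidean norm of its coefficients. We claim that
\begin{equation}\label{eq:PV}
\|P(\mathbf V)\|_p\le CK^{7k/2}|P|,\qquad2\le p\le6K.
\end{equation}
Indeed, let $\mathbf V^\circ=\mathbf V-\E\mathbf V$. A centered variable bounded by $K$ is a conditional expectation of $K$ times a random sign. Jensen's inequality and hypercontractivity for signs and normal variables therefore give $\|P(\mathbf V^\circ)\|_p\le(K\sqrt p)^k|P|$. Apply this to each term of
\[
P(\mathbf V)=\sum_{S'\subset S,\ |S'|\le k}\Big(\prod_{i\in S'}y_i\partial_i\Big)P(\mathbf V^\circ).
\]
The weights $\prod_{i\in S'}|y_i|$ sum to at most $(1+K^2)^k$, and (\ref{eq:PV}) follows.

Suppose that $\ell<K$. Only the monomials that meet $S$ contribute to $F(\mathbf V)-F(\mathbf Z)$, and their coefficients have norm at most $C\sqrt K\tau$. By (\ref{eq:PV}) and (\ref{eq:K}), we may take $G=F(\mathbf V)$ in (\ref{eq:G}). With $d=kq$ and H\"older's inequality, this gives
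\begin{equation}\label{eq:oneterm}
\bigg|\E\,e^{\ii F(\mathbf V)}\prod_{B\in\pi}\partial_BF(\mathbf V)\bigg|\le e^{-v/2}\big(CK^{(7k+1)/2}\big)^q\prod_{B\in\pi}|\partial_BF| .
\end{equation}
If $\ell=K$, the same bound holds without the factor $e^{-v/2}$, by (\ref{eq:PV}) alone.

We have $|\partial_BF|\le C\tau$, and the sum of $|\partial_BF|^2$ over the indices occurring in $B$ is at most $k!|F|^2\le CK$. Each index occurs in exactly three blocks. In that situation, the generalized H\"older inequality of \citet{Finner} bounds the sum of a product by the product of the $\ell^3$ norms of the factors. Hence
\[
\sum_{i_1,\ldots,i_\ell}\prod_{B\in\pi}|\partial_BF|\le(C\tau K)^{q/3}.
\]
The measures $m_i$ and the number of partitions contribute at most $K^\ell(3\ell)^{3\ell}\le(27K^4)^{kq/3}$. The total power of $K$ per block is $(7k+1)/2+1/3+4k/3\le6k$. Put $\zeta=CK^{6k}\tau^{1/3}$, which tends to $0$ by (\ref{eq:K}). Summing (\ref{eq:term}) over $S$, we find that the left side of (\ref{eq:goal}) is at most
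\[
\sum_{\ell=1}^{K-1}\zeta^{3\ell/k}+e^{v/2}\zeta^{3K/k}.
\]
This tends to $0$ because $v\le K$.
\end{proof}

\section{Application: at and beyond the boundary between short and long memory}

\subsection{The setting}\label{Sec:setting}

Let $3/8<H\le1/2$ and $\alpha=H-1-k/2$. Let $a(\cdot)$ be a symmetric function on $\mathbb Z_+^k=\{1,2,\ldots\}^k$. Functions on $\mathbb Z_+^k$ or $\mathbb R_+^k=(0,\infty)^k$ are extended by zero, and $\one=(1,\ldots,1)$. We assume the following.
\begin{enumerate}
\item[(A1)] $|a|\le g^*$, where $g^*(\mathbf x)$ is a constant times a finite sum of products $x_1^{\gamma_1}\cdots x_k^{\gamma_k}$, each of which has $\gamma_1+\cdots+\gamma_k=\alpha$ and $\gamma_1,\ldots,\gamma_k<H-1$.
\item[(A2)] There is a function $g$, not a.e.\ zero, such that for a.e.\ $\mathbf x\in\mathbb R_+^k$ one has $N^{-\alpha}a(\mathbf i_N)\to g(\mathbf x)$ whenever $\mathbf i_N/N\to\mathbf x$.
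\end{enumerate}
For $H=1/2$, these assumptions hold for all the coefficients treated in Theorem 3.3 of \cite{BT16}.

Let $(\epsilon_i)$ be an i.i.d.\ noise, let $a(\cdot)$ vanish on the diagonals, and define $X(n)$ by (\ref{eq:intro}). When the noise is Gaussian, we also allow $a(\cdot)$ to be nonzero on the diagonals, and then set $X(n)=I_k(a(n\one-\cdot))$. This covers the $k$-th Hermite polynomial of a standardized Gaussian linear process whose coefficients are asymptotic to a multiple of $n^{\alpha/k}$.

To include linear combinations of partial sums at several times, fix a step function $\phi$ on $[0,1]$ and put
\[
S_N(\phi)=\frac1{N^H}\sum_{n=1}^N\phi(n/N)X(n),\qquad h_\phi(\mathbf x)=\int_0^1\phi(s)\,g(s\one-\mathbf x)\,ds .
\]
In the long memory case $H>1/2$ of \cite{BT14}, $S_N(\phi)$ converges to the multiple integral of $h_\phi$ with respect to a Brownian random measure $\mathsf W$. For $H\le1/2$, $h_\phi$ is in general not square integrable near the line $x_1=\cdots=x_k$. We cut out a neighborhood of this line and set
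\begin{equation}\label{eq:Yj}
Y_j(\phi)=\int_{\mathbb R^k}'h_\phi(\mathbf x)\,1_{\{\max\mathbf x-\min\mathbf x>2^{-j}\}}\,\mathsf W(dx_1)\cdots\mathsf W(dx_k),\qquad j\ge0,
\end{equation}
where the prime denotes the Wiener--It\^o integral.

\subsection{Statement of the limit theorems}\label{Sec:statements}

\begin{Thm}[Boundary case]\label{Thm:boundary}
Let $H=1/2$, assume (A1) and (A2), and suppose that $\E|\epsilon_i|^p<\infty$ for every $p$. Then:
\begin{enumerate}
\item The integrals (\ref{eq:Yj}) exist, and so does the limit
\begin{equation}\label{eq:Phi}
\Phi_{g,\phi}(\theta)=\lim_{j\to\infty}e^{\theta^2\Var Y_j(\phi)/2}\,\E e^{\ii\theta Y_j(\phi)},\qquad\theta\in\mathbb R.
\end{equation}
\item As $N\to\infty$, locally uniformly in $\theta\in\mathbb R$,
\begin{equation}\label{eq:main}
e^{\theta^2\Var S_N(\phi)/2}\,\E e^{\ii\theta S_N(\phi)}\longrightarrow\Phi_{g,\phi}(\theta).
\end{equation}
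\item If $\phi=1_{[0,t]}$ with $0<t\le1$, then $\operatorname{Re}\Phi_{g,\phi}(\theta)=1+\kappa\theta^4/24+o(\theta^4)$ as $\theta\to0$, with $\kappa>0$.
\end{enumerate}
\end{Thm}

\begin{Thm}[Short memory case]\label{Thm:short}
Let $H<1/2$ and assume (A1) and (A2). The three conclusions of Theorem \ref{Thm:boundary} hold in each of the following cases:
\begin{enumerate}
\item[(a)] the noise is Gaussian and $H>3/8$;
\item[(b)] $\E e^{c|\epsilon_i|}<\infty$ for some $c>0$, and $H\ge\frac12-\frac1{80k}$.
\end{enumerate}
\end{Thm}

For $H>1/2$, the variables $Y_j(\phi)$ converge in $L^2$, and (\ref{eq:main}) restates the non-central limit theorem of \cite{BT14}. A single statement thus holds on both sides of the boundary. It also decides when the central limit theorem holds.

\begin{Cor}\label{Cor:clt}
Under the assumptions of Theorem \ref{Thm:boundary} or Theorem \ref{Thm:short}, let $S_N=S_N(1)$ and $v_N=\Var S_N$.
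\begin{enumerate}
\item If $v_N\to v<\infty$ along a subsequence, then $S_N$ converges along it to the non-normal law with characteristic function $e^{-v\theta^2/2}\Phi_{g,1}(\theta)$.
\item $S_N/\sqrt{v_N}\ConvD N(0,1)$ if and only if $v_N\to\infty$. In that case, for every $x\in\mathbb R$ and every bounded interval $I$,
\[
\sqrt{2\pi v_N}\;\mathbb P\big(S_N-x\sqrt{v_N}\in I\big)\longrightarrow|I|\,e^{-x^2/2}.
\]
\end{enumerate}
\end{Cor}

Non-normal limits with $H\le1/2$ are known for kernels with cancellations; see \citet{Major} and the filtered processes in \cite{BT14}.

\begin{Rem}
In the boundary setting of \cite{BT16}, Lemma 3.6 there gives $v_N=(\sigma^2+o(1))\ln N$, where $\sigma^2=2\,k!\int g(\mathbf x)g(\mathbf x+\one)d\mathbf x$. (We have restored the factor $k!$ that comes from the covariance formula.) So $|\E e^{\ii\theta S_N}|=N^{-\sigma^2\theta^2/2+o(1)}$ whenever $\Phi_{g,1}(\theta)\ne0$.

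Suppose that one assumes only $\E|\epsilon_i|^3<\infty$, as is done in \cite{BT16}. By Theorem 4.1 of \cite{NPR}, passing to Gaussian noise changes the characteristic function of $Q_k(f,\cdot)$ by at most $C|\theta|^3\tau(f)\|f\|^2$. For $S_N$ this is at most $N^{-1/2+o(1)}$, by Lemma \ref{Lem:kernel} below. Hence (\ref{eq:main}) with $\phi=1$ still holds for $\sigma^2\theta^2<1$. We do not know whether three moments suffice for all $\theta$.
\end{Rem}

\begin{Rem}
For the Hermite kernel $g(\mathbf x)=(x_1\cdots x_k)^\gamma$ with $\gamma=\alpha/k$, the condition $\gamma<H-1$ in (A1) reads
\begin{equation}\label{eq:Hk}
H>\frac{k-2}{2k-2}.
\end{equation}
If $k\ge3$ and (\ref{eq:Hk}) fails, the integrals $Y_j(1)$ do not exist. To see this, let $x_k\in(-2,-1)$, and let $x_1,\ldots,x_{k-1}\in(0,1/2)$ have range between $r/2$ and $r$. For small $r$, this set has measure of order $r^{k-2}$, and $h_1\ge cr^{(k-1)\gamma+1}$ on it. So each dyadic $r$ contributes at least $cr^{2(H-1-\gamma)}$ to the variance, and the sum diverges.

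For $k\ge5$, (\ref{eq:Hk}) implies $H>3/8$. For Hermite kernels of these orders, Theorem \ref{Thm:short}(a) therefore covers every $H<1/2$ for which (\ref{eq:Yj}) makes sense. We do not claim that $3/8$ is optimal for $k\le4$, or that the constant $80$ is optimal.
\end{Rem}

\subsection{Proof of Theorem \ref{Thm:boundary}}\label{Sec:proof1}

The lemmas of this section hold for all $3/8<H\le1/2$. Constants do not depend on $N$, $j$ or $l$, and we may take $g^*$ symmetric. The kernel of $S_N(\phi)$ is
\[
f_N(\mathbf i)=N^{-H}\sum_{n=1}^N\phi(n/N)\,a(n\one-\mathbf i).
\]
We split it according to $\diam\mathbf i=1+\max\mathbf i-\min\mathbf i$. Let $J=J_N$ be the smallest integer with $2^J>N$. For integers $l\le J$ and $0\le j\le J$, put
\[
L_l=N2^{-l},\qquad w_l=f_N1_{\{L_l<\diam\mathbf i\le2L_l\}},\qquad f_{N,j}=\sum_{l\le j}w_l=f_N1_{\{\diam\mathbf i>L_j\}}.
\]
Note that $L_l\ge1/2$ and $f_{N,J}=f_N$.

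\begin{Lem}\label{Lem:kernel}
Let $\omega_j=(j+1)^{1/2}2^{-Hj}$. For $0\le j\le J$ and every interval $I$ of at most $12L_j$ integers,
\[
\|f_{N,j}\|^2\le C2^j\omega_j^2,\qquad\|f_{N,j}1_{\{i_1\in I\}}\|\le C\omega_j,\qquad\rho(w_j)\le C\omega_j .
\]
In particular, $\tau(f_N)\le C\omega_J$.
\end{Lem}

\begin{proof}
Choose $0<\nu<1/2$ such that all the exponents in (A1) are at most $H-1-\nu$. Fix $l$ and let $L=L_l$. A point in the support of $w_l$ can be written as $m\one-\mathbf u$, where $m\in\mathbb Z$ and $\mathbf u$ belongs to
\[
\mathcal U=\{\mathbf u\in\mathbb Z^k:\ \min\mathbf u=0,\ L<1+\max\mathbf u\le2L\}.
\]
Let $b(p)^2=\sum_{\mathbf u\in\mathcal U}g^*(p\one+\mathbf u)^2$. This vanishes for $p\le0$.

Let $p\ge1$. For $\mathbf u\in\mathcal U$, one coordinate of $p\one+\mathbf u$ equals $p$. Another one exceeds $L$ and takes at most $2L$ values. For the remaining coordinates we use $\sum_{u\ge0}(p+u)^{2\gamma}\le Cp^{2\gamma+1}$. It follows that
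\[
b(p)\le C\sum_\gamma p^{H-2-\gamma}L^{\gamma+1/2},
\]
where $\gamma$ runs over the exponents in (A1). Also $b(p)\le Cp^\alpha L^{(k-1)/2}$, because $\mathcal U$ has at most $CL^{k-1}$ points. We use the first bound for $p\le L$ and the second for $p>L$. Since $\alpha\le-3/2$, we get
\begin{equation}\label{eq:b}
b(p)\le CL^{H-3/2}\min\big\{(p/L)^{\nu-1},(p/L)^{-3/2}\big\},\qquad\sum_pb(p)\le CL^{H-1/2}.
\end{equation}

By Minkowski's inequality,
\[
\|w_l\|^2\le CN^{-2H}\sum_m\Big(\sum_{n=1}^Nb(n-m)\Big)^2 .
\]
Young's inequality and (\ref{eq:b}) give $\|w_l\|^2\le C(L/N)^{2H-1}=C2^{(1-2H)l}$. For $l\le0$, we split $b$ at $p=N$ and obtain the better bound
\begin{equation}\label{eq:large}
\|w_l\|\le CN^{-H}\bigg(N^{1/2}\sum_{p\le N}b(p)+N\Big(\sum_{p>N}b(p)^2\Big)^{1/2}\bigg)\le C(L/N)^{H-1/2-\nu}\le C2^{\nu l}.
\end{equation}
The $w_l$ have disjoint supports, so the first assertion follows.

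Next, $|f_N(m\one-\mathbf u)|\le CN^{-H}\sum_pg^*(p\one+\mathbf u)$ for every $m$, and the pair $(i_1,\mathbf u)$ determines $m$. By Minkowski's inequality and (\ref{eq:b}), for $l\le j$,
\[
\|w_l1_{\{i_1\in I\}}\|^2\le CL_jN^{-2H}L_l^{2H-1}\le C2^{-2Hj}.
\]
Use this for $-j/\nu<l\le j$, and use (\ref{eq:large}) for $l\le-j/\nu$. This proves the second assertion.

Finally, partition $\mathbb Z$ into consecutive intervals $I_m^\circ$ of $\lceil2L_j\rceil$ points. Let $I_m$ be the union of $I_m^\circ$ and its two neighbors, so that $|I_m|\le12L_j$. With $w^{(m)}=w_j1_{\{i_1\in I^\circ_m\}}$, we have
\begin{equation}\label{eq:blocks}
w_j=\sum_mw^{(m)},\qquad\operatorname{supp}w^{(m)}\subset I_m^k,\qquad\|w^{(m)}\|\le C\omega_j .
\end{equation}
For an array $x$, let $x^{(m)}$ be its restriction to the entries whose indices all lie in $I_m$. Then $\sum_m\|x^{(m)}\|^2\le3\|x\|^2$. For arrays $x$ and $y$ of orders $r$ and $k-r$, it follows that
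\[
|\langle w_j,x\otimes y\rangle|\le\sum_m\|w^{(m)}\|\,\|x^{(m)}\|\,\|y^{(m)}\|\le C\omega_j\|x\|\|y\| .
\]
This is the third assertion.
\end{proof}

The next lemma follows the rescaling argument used for $H>1/2$ in \cite{BT14}.

\begin{Lem}\label{Lem:scale}
For each $j$, the integral $Y_j(\phi)$ exists, and $I_k(f_{N,j})\ConvD Y_j(\phi)$ as $N\to\infty$.
\end{Lem}

\begin{proof}
The variable $I_k(f_{N,j})$ has the same law as the Wiener--It\^o integral of $N^{k/2}f_{N,j}(\lceil N\mathbf x\rceil)$ with respect to $\mathsf W$. We show that this function converges in $L^2(\mathbb R^k)$ to the integrand of (\ref{eq:Yj}). We have
\begin{equation}\label{eq:rescale}
N^{k/2}f_N(\lceil N\mathbf x\rceil)=\int_0^1\phi\big(\lceil Ns\rceil/N\big)\,N^{-\alpha}a\big(\lceil Ns\rceil\one-\lceil N\mathbf x\rceil\big)\,ds .
\end{equation}
If $p=\lceil Ns\rceil-\lceil Nx\rceil\ge1$, then $0<N(s-x)<2p$. So the integrand in (\ref{eq:rescale}) is bounded by $Cg^*(s\one-\mathbf x)$. By (A2), it converges to $\phi(s)g(s\one-\mathbf x)$ for a.e.\ $(s,\mathbf x)$.

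Let $h^*(\mathbf x)=\int_0^1g^*(s\one-\mathbf x)ds$ and $E_j=\{\max\mathbf x-\min\mathbf x>2^{-j}\}$. The indicator of $\{\diam\lceil N\mathbf x\rceil>L_j\}$ converges a.e.\ to $1_{E_j}$, and is at most $1_{E_{j+1}}$ for large $N$. Apply Lemma \ref{Lem:kernel} to $a=g^*$ and $\phi=1$, and use Fatou's lemma in $s$ and in $\mathbf x$. This shows that $h^*\in L^2(E_j)$ for every $j$. Dominated convergence, first in $s$ and then in $\mathbf x$, completes the proof.
\end{proof}

\begin{Lem}\label{Lem:positive}
If $\phi=1_{[0,t]}$ with $0<t\le1$, then $\liminf_j\kappa_4(Y_j(\phi))>0$.
\end{Lem}

\begin{proof}
Suppose that $h_\phi=0$ a.e. Then for a.e.\ $\mathbf x$,
\[
\int_{-\infty}^tg(s\one-\mathbf x)\,ds=\sum_{n\ge0}h_\phi(\mathbf x+nt\one)=0,
\]
the sum having finitely many nonzero terms by the support of $g$. So the primitive of $g$ vanishes on almost every line parallel to $\one$. This forces $g=0$ a.e., contrary to (A2).

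Hence there is a bounded box $D$, at positive distance from the line $x_1=\cdots=x_k$, with $\int_Dh_\phi\ne0$. For large $j$, the integrand $h$ of (\ref{eq:Yj}) equals $h_\phi$ on $D$. By Lemma 5.2.4 of \cite{NP}, $\kappa_4(Y_j(\phi))$ is at least the squared norm of the first contraction of $h$ with itself. This is at least the fourth power of the norm of $h$ as an operator from $L^2(\mathbb R^{k-1})$ to $L^2(\mathbb R)$. Testing on indicators, we get $\kappa_4(Y_j(\phi))\ge|D|^{-2}\big(\int_Dh_\phi\big)^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:boundary}]
By Lemma \ref{Lem:kernel}, the kernels $f_{N,j}$ satisfy (\ref{eq:criterion}) for every $\mu>1-2H$ and every $\eta<H$. Since $H=1/2$, we can arrange that $18k\mu<\eta$, and we have $\|f_N\|^2=O(J_N)$. By Lemma \ref{Lem:scale}, Theorem \ref{Thm:univ} applies under condition (M), and it gives parts 1 and 2. Step 1 of its proof shows that Lemma \ref{Lem:conv} applies, so part 3 follows from (\ref{eq:kappa}) and Lemma \ref{Lem:positive}. For Gaussian noise only that step is needed, and it does not require the kernels to vanish on the diagonals.
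\end{proof}

\subsection{Proof of Theorem \ref{Thm:short} and Corollary \ref{Cor:clt}}\label{Sec:proof2}

To reach the range in (a), we need a finer moment bound than (\ref{eq:hyper}). For a real array $\xi\in\ell^2(\mathbb Z^d)$ and a partition $\pi$ of $\{1,\ldots,d\}$, let
\[
\|\xi\|_\pi=\sup\bigg\{\sum_{\mathbf i}\xi(\mathbf i)\prod_{B\in\pi}x_B(\mathbf i_B):\ \|x_B\|\le1\text{ for all }B\in\pi\bigg\}.
\]
The theorem of \citet{Latala} gives
\begin{equation}\label{eq:latala}
\|I_d(\xi)\|_p\le C_d\sum_\pi p^{|\pi|/2}\|\xi\|_\pi,\qquad p\ge2.
\end{equation}
It is stated there for the decoupled sum $\sum\xi(\mathbf i)Z^{(1)}_{i_1}\cdots Z^{(d)}_{i_d}$. The form (\ref{eq:latala}) follows because $I_d(\xi)$ is $d^{d/2}$ times the conditional expectation of that sum given $\mathbf Z=d^{-1/2}(\mathbf Z^{(1)}+\cdots+\mathbf Z^{(d)})$.

\begin{proof}[Proof of Theorem \ref{Thm:short}]
In case (b), $18k(1-2H)\le9/20<H$. So the proof of Theorem \ref{Thm:boundary} applies, with (E) in place of (M).

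Consider case (a). By Lemmas \ref{Lem:conv}, \ref{Lem:scale} and \ref{Lem:positive}, it is enough to show that $F_j=I_k(f_{N,j})$ is admissible, uniformly in $N$. Fix $1\le j\le J$ and let $f$ be $f_{N,j-1}$ or $f_{N,j}$. By Lemma \ref{Lem:kernel},
\[
t_j\le t:=C2^j\omega_j^2,\qquad\rho(f)\le\|f_{N,0}\|+\sum_{l=1}^j\rho(w_l)\le C .
\]
By (\ref{eq:product}), the polynomial in (\ref{eq:adm}) is a fixed linear combination of the integrals of $\xi=w_j\star_rf$, $1\le r\le k-1$. Of the indices of $\xi$, at most $k-1$ come from $w_j$ and at most $k-1$ come from $f$. We bound $\|\xi\|_\pi$ according to the number of blocks.

If $|\pi|\le k-1$, we use $\|\xi\|_\pi\le\|\xi\|\le\rho(w_j)\|f\|\le C\omega_j\sqrt t$.

If $|\pi|=k$, some block $B$ contains only indices of $f$. Contracting $f$ with $x_B$ leaves an array of norm at most $\rho(f)$. Hence $\|\xi\|_\pi\le\rho(w_j)\rho(f)\le C\omega_j$.

If $k<|\pi|\le2k-2$, two blocks $B$ and $B'$ contain only indices of $w_j$. Use the decomposition (\ref{eq:blocks}). The contraction $w^{(m)}\star_rf$ involves only the entries of $f$ with $i_1\in I_m$, so its norm is at most $C\omega_j^2$ by Lemma \ref{Lem:kernel}. The sum defining $\|\xi\|_\pi$ is therefore at most
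\[
C\omega_j^2\sum_m\|x_B^{(m)}\|\,\|x_{B'}^{(m)}\|\le C\omega_j^2 .
\]

By (\ref{eq:latala}), the left side of (\ref{eq:adm}) is at most
\[
C\big(\omega_j\sqrt t\;p^{(k-1)/2}+\omega_j\,p^{k/2}+\omega_j^2\,p^{k-1}\big).
\]
By (\ref{eq:monomial}), this is at most $C(z_j+z_j^2)(p^2/t_j+p^k/t_j^{k-1})$, where
\[
z_j=\omega_j\max\big(t^{3/2},t^{(k-2)/2}\big)\le C(j+1)^{k}\max\big(2^{(3/2-4H)j},\,2^{(k/2-1-(k-1)H)j}\big).
\]
The first exponent is negative because $H>3/8$. The second is negative because (A1) implies $\alpha<k(H-1)$, which is (\ref{eq:Hk}). So (\ref{eq:adm}) holds for some $\delta>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:clt}]
The convergence in part 1 follows from (\ref{eq:main}) and L\'evy's continuity theorem. The limit is centered, since $v_N$ is bounded along the subsequence. If it were normal or degenerate, we would have $\Phi_{g,1}(\theta)=e^{c\theta^2}$ for some real $c$, contrary to part 3 of Theorem \ref{Thm:boundary}. In particular $v>0$, so $S_N/\sqrt{v_N}$ also has a non-normal limit along the subsequence. This proves part 1 and the necessity in part 2.

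If $v_N\to\infty$, then $\Phi_{S_N}(\theta/\sqrt{v_N})\to1$, which is the central limit theorem. The local statement is a standard consequence of mod-Gaussian convergence (see \citet{DKN}). Let $\chi$ be continuous and integrable, with compactly supported Fourier transform $\widehat\chi$. By Fourier inversion and dominated convergence,
\[
\sqrt{2\pi v_N}\;\E\chi\big(S_N-x\sqrt{v_N}\big)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}(\widehat\chi\,\Phi_{S_N})\Big(\frac{\theta}{\sqrt{v_N}}\Big)e^{-\ii\theta x-\theta^2/2}\,d\theta\longrightarrow e^{-x^2/2}\int_{\mathbb R}\chi .
\]
The indicator of $I$ lies between two such functions whose integrals are arbitrarily close, and the claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Taqqu(2014)]{BT14}
S.~Bai and M.S. Taqqu.
\newblock Generalized Hermite processes, discrete chaos and limit theorems.
\newblock \emph{Stochastic Processes and Their Applications}, 124(4):1710--1739, 2014.

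\bibitem[Bai and Taqqu(2015)]{BT16}
S.~Bai and M.S. Taqqu.
\newblock The universality of homogeneous polynomial forms and critical limits.
\newblock arXiv:1505.03599, 2015.

\bibitem[Breton and Nourdin(2008)]{BN}
J.C. Breton and I.~Nourdin.
\newblock Error bounds on the non-normal approximation of Hermite power variations of fractional Brownian motion.
\newblock \emph{Electronic Communications in Probability}, 13:482--493, 2008.

\bibitem[Breuer and Major(1983)]{BM}
P.~Breuer and P.~Major.
\newblock Central limit theorems for non-linear functionals of Gaussian fields.
\newblock \emph{Journal of Multivariate Analysis}, 13(3):425--441, 1983.

\bibitem[Delbaen et~al.(2015)]{DKN}
F.~Delbaen, E.~Kowalski, and A.~Nikeghbali.
\newblock Mod-$\varphi$ convergence.
\newblock \emph{International Mathematics Research Notices}, 2015(11):3445--3485, 2015.

\bibitem[Dobrushin and Major(1979)]{DM}
R.L. Dobrushin and P.~Major.
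\newblock Non-central limit theorems for non-linear functionals of Gaussian fields.
\newblock \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 50(1):27--52, 1979.

\bibitem[F\'eray et~al.(2016)]{FMN}
V.~F\'eray, P.-L. M\'eliot, and A.~Nikeghbali.
\newblock \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}.
\newblock Springer, 2016.

\bibitem[Finner(1992)]{Finner}
H.~Finner.
\newblock A generalization of H\"older's inequality and some probability inequalities.
\newblock \emph{The Annals of Probability}, 20(4):1893--1901, 1992.

\bibitem[Glimm and Jaffe(1973)]{GJ}
J.~Glimm and A.~Jaffe.
\newblock Positivity of the $\varphi^4_3$ Hamiltonian.
\newblock \emph{Fortschritte der Physik}, 21:327--376, 1973.

\bibitem[Jacod et~al.(2011)]{JKN}
J.~Jacod, E.~Kowalski, and A.~Nikeghbali.
\newblock Mod-Gaussian convergence: new limit theorems in probability and number theory.
\newblock \emph{Forum Mathematicum}, 23(4):835--873, 2011.

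\bibitem[Janson(1997)]{Janson}
S.~Janson.
\newblock \emph{Gaussian Hilbert Spaces}.
\newblock Cambridge University Press, 1997.

\bibitem[Lata{\l}a(2006)]{Latala}
R.~Lata{\l}a.
\newblock Estimates of moments and tails of Gaussian chaoses.
\newblock \emph{The Annals of Probability}, 34(6):2315--2331, 2006.

\bibitem[Major(1981)]{Major}
P.~Major.
\newblock Limit theorems for non-linear functionals of Gaussian sequences.
\newblock \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 57(1):129--158, 1981.

\bibitem[Mansanarez(2026)]{Mansanarez}
P.~Mansanarez.
\newblock Edgeworth expansion on sums of Wiener chaos.
\newblock arXiv:2611.19528, 2026.

\bibitem[Mossel et~al.(2010)]{MOO}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz.
\newblock Noise stability of functions with low influences: invariance and optimality.
\newblock \emph{Annals of Mathematics}, 171(1):295--341, 2010.

\bibitem[Neufcourt and Viens(2016)]{NV}
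L.~Neufcourt and F.G. Viens.
\newblock A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences.
\newblock arXiv:1603.00365, 2016.

\bibitem[Nourdin and Peccati(2012)]{NP}
I.~Nourdin and G.~Peccati.
\newblock \emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality}.
\newblock Cambridge University Press, 2012.

\bibitem[Nourdin et~al.(2010)]{NPR}
I.~Nourdin, G.~Peccati, and G.~Reinert.
\newblock Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos.
\newblock \emph{The Annals of Probability}, 38(5):1947--1985, 2010.

\bibitem[Nualart and Ortiz-Latorre(2008)]{NO}
D.~Nualart and S.~Ortiz-Latorre.
\newblock Central limit theorems for multiple stochastic integrals and Malliavin calculus.
\newblock \emph{Stochastic Processes and Their Applications}, 118(4):614--628, 2008.

\bibitem[Rotar(1979)]{Rotar}
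V.I. Rotar.
\newblock Limit theorems for polylinear forms.
\newblock \emph{Journal of Multivariate Analysis}, 9(4):511--530, 1979.

\bibitem[Schulte and Th\"ale(2016)]{ST}
M.~Schulte and C.~Th\"ale.
\newblock Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem.
\newblock \emph{Journal of Functional Analysis}, 270(6):2223--2248, 2016.

\bibitem[Taqqu(1979)]{Taqqu}
M.S. Taqqu.
\newblock Convergence of integrated processes of arbitrary Hermite rank.
\newblock \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 50(1):53--83, 1979.

\end{thebibliography}

\end{document}
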